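# A Short Proof of the Efficiency and Robustness Bounds for Entropy-Based Variance Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—An elementary proof is given of the main results of de Cabrera, Riba and Vázquez on entropy-based covariance determinant estimation. For i.i.d. scalar circular Gaussian data and a fixed kernel bandwidth, their estimator is asymptotically unbiased, and the ratio of its variance to the Cramér-Rao bound tends to an explicit value between 1 and 4/3. For any square-integrable density, independent additive contamination multiplies the information potential by a factor between the collision probability of the contamination and one. An exact identity replaces the original perturbation argument and its normal approximation. In the same Gaussian model, a separate argument gives the limiting ratio 22/15 for N samples and relative bandwidth 15/N.**

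***Index Terms*—Information Potential, U-Statistics, Robust Scale Estimation, Cramér-Rao Bound (CRB), Collision Probability.**

## I. INTRODUCTION

A robust estimator is judged by how much accuracy it loses on clean data and by how far outliers can move it. De Cabrera, Riba and Vázquez [1] studied both questions for an estimator built on the kernel estimate of quadratic Rényi entropy (see [2] for background), and also applied the approach to coherence estimation [3]. Their main result, which is not labeled as a theorem, has three parts: the exact mean and variance of a kernel statistic [1, (6)–(9)], the bias and limiting variance of the scalar estimator [1, (13), (17)], and a two-sided contamination bound [1, (24)].

The derivation in [1] is the only one known to us. It evaluates a Gaussian integral for two correlated vectors, classifies the terms of a fourfold sum, and truncates a Taylor series while treating the statistic as normal. The last step is heuristic. The estimator is the reciprocal of a statistic that can be arbitrarily small, up to an affine map, so convergence in probability or in distribution does not settle its mean or variance (see [4] on moments in the delta method).

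In this paper, all three parts are proved without these steps. The parallelogram law reduces every Gaussian average to a function of one sample. A single symmetry identity gives the variance of the statistic and bounds its higher moments. An exact formula for the estimation error then yields the sign of the bias, its decay and the limiting variance together. Both contamination bounds come from one expectation. The only added step is a short remainder bound, which is missing from [1].

The tools are classical, and each is derived where it is used. The variance formula for U-statistics is due to Hoeffding [5], and the change of variables is Helmert's. The moment recursion adapts Chatterjee's use of Stein's method [6, proof of Theorem 1.5(iii)]. The reciprocal identity is familiar from ratio estimation. The overlap integral used for contamination already serves for the lower bound in [1], and for finite mixtures the upper bound also follows from [7, Lemma 7]. The whole proof is in Appendices VI-1 to VI-4. Appendix VI-5 contains an extension on which the proof does not depend.

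## II. INFORMATION POTENTIAL AND KERNEL MOMENTS

The Information Potential (IP) of a density $f$ on $\mathbb C^M$ is

$$V=\int f^2(\mathbf x)\,d\mathbf x. \tag{1}$$

*Nominal conditions* means that $\mathbf x_1,\mathbf x_2,\dots$ are i.i.d. $\mathcal{CN}(\boldsymbol\mu,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ positive definite. In that case $V=(2\pi)^{-M}|\boldsymbol\Sigma|^{-1}$, so the IP determines the covariance determinant.

Fix a deterministic positive definite bandwidth matrix $\mathbf W$. For $N\ge2$, let

$$\hat U=\binom N2^{-1}\sum_{1\le i<j\le N}k(\mathbf x_i-\mathbf x_j),\qquad k(\mathbf z)=e^{-\mathbf z^H\mathbf W^{-1}\mathbf z}, \tag{2}$$

and define

$$\phi(t)=\frac{|\mathbf W|}{|\mathbf W+t\boldsymbol\Sigma|}. \tag{3}$$

The first part of the result is the following (see Appendices VI-1 and VI-2).

**Part A.** *In nominal conditions, for every $M\ge1$ and $N\ge2$, the mean and variance of $\hat U$ are*

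$$\bar U=\phi(2),\qquad \sigma_{\hat U}^2=\binom N2^{-1}\big(2(N-2)a+b\big), \tag{4}$$

*where*

$$a=\phi(1)\phi(3)-\phi(2)^2,\qquad b=\phi(4)-\phi(2)^2. \tag{5}$$

## III. EXACT ESTIMATION ERROR

As in [1], the estimator is analyzed for $M=1$, where the determinant is the variance $\Sigma$. With the relative bandwidth $w=W/\Sigma$, we have $\phi(t)=w/(w+t)$, and therefore

$$\bar U=\frac{w}{w+2},\qquad a=\frac{\bar U^2}{(w+1)(w+3)},\qquad b=\frac{4\bar U^2}{w(w+4)}. \tag{6}$$

Solving the first equation for $\Sigma$ and replacing $\bar U$ by $\hat U$ gives the estimator of [1]:

$$\hat\Sigma=\big(\hat U^{-1}-1\big)W/2. \tag{7}$$

Put $D=\hat U-\bar U$. Since $\hat U^{-1}-\bar U^{-1}=-D/(\hat U\bar U)$ and $\bar U/\hat U=1-D/\hat U$, the relative error is exactly

$$\frac{\hat\Sigma}{\Sigma}-1=\kappa\,(R-D),\qquad R=\frac{D^2}{\hat U},\qquad \kappa=\frac{w}{2\bar U^2}=\frac{w+2}{2\bar U}. \tag{8}$$

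The term $D$ has zero mean and the variance given in (4). The remainder $R$ is non-negative and accounts for all the bias.

## IV. EFFICIENCY AND ROBUSTNESS

### A. Limiting variance and CRB

The second part follows from (8) once $R$ is shown to be small (see Appendix VI-3).

**Part B.** *In nominal conditions with $M=1$ and fixed $w>0$, $E[\hat\Sigma]\in(\Sigma,\infty]$ for every $N\ge2$. As $N\to\infty$,*

$$E[\hat\Sigma]=\Sigma+O(1/N), \tag{9}$$

$$\frac{N\operatorname{Var}\hat\Sigma}{\Sigma^2}\longrightarrow\frac{(w+2)^2}{(w+1)(w+3)}=1+\frac1{(w+1)(w+3)}. \tag{10}$$

*In particular, $\hat\Sigma\to\Sigma$ in mean square and in probability.*

The CRB for $\Sigma$ is $\Sigma^2/N$, so (10) is the asymptotic ratio to that bound. Its last form shows that the ratio decreases from $4/3$ as $w\to0$ to $1$ as $w\to\infty$.

Some control of $R$ is necessary. For instance, if $N=2$ and $w\le4$, then $\hat\Sigma$ has an infinite second moment, although the approximation [1, (14)] is finite.

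### B. Small-bandwidth threshold

Given $L>0$, Eq. (6) shows that the term $b$ in (4) is smaller than $1/L$ times the term $2(N-2)a$ exactly when

$$N>2+2L\,\frac{(w+1)(w+3)}{w(w+4)}. \tag{11}$$

This is condition [1, (19)]. For $L=10$ and small $w$, it leads to the rule of thumb $w\approx15/N$ proposed there.

A limit at fixed $w$ does not cover that rule, but (8) still applies. In nominal conditions with $M=1$, if deterministic bandwidths satisfy $w\to0$ and $Nw\to c\in(0,\infty]$, then (see Appendix VI-5)

$$\frac{N\operatorname{Var}\hat\Sigma}{\Sigma^2}\longrightarrow\frac43+\frac2c. \tag{12}$$

For $c=15$ the limit is $22/15$, ten percent above $4/3$.

### C. Additive contamination

The third part needs neither Gaussian data nor discrete outliers (see Appendix VI-4).

**Part C.** *Let $\mathbf x$ have a density with finite IP $V$. Let $\boldsymbol\eta$ be any random vector independent of $\mathbf x$, and let $\boldsymbol\eta'$ be an independent copy of $\boldsymbol\eta$. The IP $V_\varepsilon$ of $\mathbf x+\boldsymbol\eta$ satisfies*

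$$V\,P(\boldsymbol\eta=\boldsymbol\eta')\le V_\varepsilon\le V. \tag{13}$$

In the model of [1], $\eta=zy$, where $z$ is Bernoulli with parameter $\varepsilon$ and $y$ independently takes the values $Y_k$ with probabilities $p_k$. Two copies agree whenever both have $z=0$, or both have $z=1$ and the same index $k$. Hence

$$P(\eta=\eta')\ge(1-\varepsilon)^2+\varepsilon^2\sum_kp_k^2, \tag{14}$$

and (13) gives [1, (24)], whatever the values $Y_k$ are. By contrast, variances of independent variables add. The sample variance therefore has bias $\operatorname{Var}\eta=\varepsilon E|y|^2-\varepsilon^2|Ey|^2$, which can be arbitrarily large.

## V. CONCLUSIONS

The moment formulas, the fixed-bandwidth efficiency limit and the contamination bounds of [1] follow from a few exact identities and one remainder bound. The same error identity gives the efficiency at the threshold bandwidth. The efficiency statements concern scalar Gaussian data and deterministic bandwidths. The data-driven bandwidth iteration, which [1] examines by simulation, is not analyzed here.

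## VI. APPENDICES

Since $\hat U$ depends only on differences, we take $\boldsymbol\mu=\mathbf 0$. We write $\|X\|_m=(E|X|^m)^{1/m}$ and $\xi_{ij}=k(\mathbf x_i-\mathbf x_j)-\bar U$, so that $E[\xi_{ij}]=0$ and $|\xi_{ij}|\le1$.

### 1) Gaussian averages

Whenever $\boldsymbol\Sigma^{-1}+t\mathbf W^{-1}$ is positive definite, the normalization of the Gaussian density gives

$$E[k(\mathbf x_1)^t]=|\boldsymbol\Sigma|^{-1}\,|\boldsymbol\Sigma^{-1}+t\mathbf W^{-1}|^{-1}=\phi(t). \tag{15}$$

The case $\mathbf W=\boldsymbol\Sigma$, $t=1$ gives the nominal value of $V=E[f(\mathbf x_1)]$.

Since $\mathbf x_1-\mathbf x_2$ is distributed as $\sqrt2\,\mathbf x_1$, we obtain $\bar U=\phi(2)$ and $E[\xi_{12}^2]=b$.

The vectors $\mathbf p=\mathbf x_1-(\mathbf x_2+\mathbf x_3)/2$ and $\mathbf q=(\mathbf x_2-\mathbf x_3)/2$ are jointly circular Gaussian and uncorrelated, hence independent. Their covariances are $3\boldsymbol\Sigma/2$ and $\boldsymbol\Sigma/2$. By the parallelogram law,

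$$k(\mathbf x_1-\mathbf x_2)\,k(\mathbf x_1-\mathbf x_3)=k(\mathbf p-\mathbf q)\,k(\mathbf p+\mathbf q)=k(\mathbf p)^2k(\mathbf q)^2.$$

This product has mean $\phi(3)\phi(1)$, so $E[\xi_{12}\xi_{13}]=a$.

### 2) Central moments of $\hat U$

In $D=\binom N2^{-1}\sum_{i<j}\xi_{ij}$, let $\Delta$ be the contribution of the pair $\{1,2\}$ and of the $2(N-2)$ other pairs that meet it. Then $|\Delta|\le4/N$, and $D-\Delta$ is independent of $\xi_{12}$. Symmetry and this independence give

$$E[D^m]=E[\xi_{12}D^{m-1}]=E\big[\xi_{12}\big(D^{m-1}-(D-\Delta)^{m-1}\big)\big]. \tag{16}$$

For $m=2$, the right side is $E[\xi_{12}\Delta]=\binom N2^{-1}(b+2(N-2)a)$. This proves Part A.

For even $m\ge2$, the mean value theorem bounds (16) by $\frac{4(m-1)}N\,E[(|D|+4/N)^{m-2}]$. Taking $m=2,4,6$ in turn gives $\|D\|_6=O(N^{-1/2})$.

### 3) Proof of (9) & (10)

The arithmetic-geometric mean inequality and $|x_i-x_j|^2\le2|x_i|^2+2|x_j|^2$ give $\hat U\ge\prod_{i=1}^Nk(x_i)^{4/N}$. By (15), for $N>24/w$,

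$$E[\hat U^{-6}]\le\phi(-24/N)^N=\Big(1-\frac{24}{wN}\Big)^{-N}=O(1).$$

Hölder's inequality now yields

$$\|R\|_2\le\|D\|_6^2\,\|\hat U^{-1}\|_6=O(1/N).$$

Taking means in (8), the relative bias is $\kappa E[R]$. It is positive because $\sigma_{\hat U}^2>0$, and it is $O(1/N)$ by the last bound. Taking standard deviations in (8), the triangle inequality gives

$$\Big|\Sigma^{-1}\sqrt{\operatorname{Var}\hat\Sigma}-\kappa\,\sigma_{\hat U}\Big|\le\kappa\|R\|_2. \tag{17}$$

Hence $N\operatorname{Var}\hat\Sigma/\Sigma^2$ has the same limit as $N\kappa^2\sigma_{\hat U}^2$. By (4) and (6), that limit is $4a\kappa^2=(w+2)^2/((w+1)(w+3))$. This proves Part B.

### 4) Proof of (13)

The contaminated density is $\mathbf x\mapsto E[f(\mathbf x-\boldsymbol\eta)]$. By Tonelli's theorem,

$$V_\varepsilon=E\int f(\mathbf x-\boldsymbol\eta)\,f(\mathbf x-\boldsymbol\eta')\,d\mathbf x.$$

The integral lies in $[0,V]$, because $0\le st\le(s^2+t^2)/2$ for $s,t\ge0$. It equals $V$ when $\boldsymbol\eta=\boldsymbol\eta'$. This proves Part C and completes the proof of the main result. ∎

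### 5) Extension to shrinking bandwidths

To prove (12), scale the data so that $\Sigma=1$. For large $N$ we have $w/3\le\bar U\le w/2$, and $Nw$ is bounded away from zero. From (4) and (6),

$$N\kappa^2\sigma_{\hat U}^2=\frac{(w+2)^2}{N-1}\left(\frac{N-2}{(w+1)(w+3)}+\frac2{w(w+4)}\right)\longrightarrow\frac43+\frac2c.$$

Put $Z=\hat U/\bar U$ and $\delta=Z-1$, so that $\kappa R=(1+w/2)\,\delta^2/Z$. By (17), it suffices to show that $E[\delta^4/Z^2]=O(N^{-2})$.

*Central moments.* We use the graph expansion that is standard for random geometric graphs (see [8]). Fix an integer $m\ge1$ and expand $D^{2m}$. Each product of factors $\xi_{ij}$ defines a multigraph with $2m$ edges on the indices that occur in it. Let it have $v$ vertices and $r$ components. The product has zero mean if a component contains only one factor, so we may assume $r\le m$.

The data density is at most $1/\pi$ and $\int k=\pi w$, so $E|k(x_1-s)-\bar U|\le2w$ for every $s\in\mathbb C$. Choose a spanning forest, which has $v-r\le2m$ edges. Bound the remaining factors by one in absolute value, and integrate out the leaves successively. The mean of the product is then at most $(2w)^{v-r}$ in absolute value.

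Each of the finitely many graph shapes occurs $O(N^v)$ times, and so contributes to $E[\delta^{2m}]$ at most a constant times

$$\frac{N^vw^{v-r}}{(N^2w)^{2m}}=N^{r-2m}(Nw)^{v-r-2m}=O(N^{-m}).$$

Thus $E[\delta^{2m}]=O(N^{-m})$. With $m=12$, Markov's inequality gives $P(Z<1/2)=O(N^{-12})$.

*Inverse moment.* Let $N\ge4$ and $T=\sum_i|x_i|^2$. At least $N/2$ samples lie in the disc of radius $\rho=\sqrt{2T/N}$ about the origin. Let $d\le2\rho$ be the smallest distance between two of them. The open discs of radius $d/2$ about these samples are disjoint and lie within radius $2\rho$ of the origin. Comparing areas gives $d^2\le64T/N^2$.

Keeping only that pair in (2), we get $Z\ge\hat U\ge N^{-2}e^{-64T/(N^2w)}$. By (15), for large $N$,

$$E[Z^{-4}]\le N^8\Big(1-\frac{256}{N^2w}\Big)^{-N}=O(N^8).$$

Finally, $|\delta|\le1$ when $Z<1/2$, so the Cauchy-Schwarz inequality gives

$$E[\delta^4/Z^2]\le4E[\delta^4]+\big(E[Z^{-4}]\,P(Z<1/2)\big)^{1/2}=O(N^{-2}).$$

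This proves (12). ∎
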